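# Quadratic Line-Flow Chance Constraints Are Asymptotically Convex under Log-concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance constraints whose constraint function is convex in the decision and convex quadratic in a log-concave random vector. Examples are limits on active power, and on linearized apparent power, in a wind planning model. We assume no symmetry, independence or smoothness. For all $\epsilon$ below an absolute constant, every convex combination of plans with risk at most $\epsilon$ has risk at most $(1+C\eta)\epsilon$. Here $\eta=\sqrt{\log\log(1/\epsilon)/\log(1/\epsilon)}$, and $C$ depends on neither the distribution nor the dimension. For two-sided linear constraints the bound improves to $\epsilon+O(\epsilon^2)$, with explicit constants. For continuous decisions whose feasible set contains a ball, constraint generation attains the general bound with polynomially many samples. A planar example shows that $C\eta$ cannot be replaced by $c/\sqrt{\log(1/\epsilon)}$, and that achieving this smaller loss is NP-hard. The general constant $C$ is large, so that result is asymptotic.

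## 1. Introduction

A wind investment plan must keep transmission lines within their limits with high probability. The flow on a line contains products of installed capacities and random wind resources, so the set of safe plans need not be convex. Chen et al. (2025) meet this difficulty in a joint planning and operations model. They assume that the resources are log-concave, use that assumption to calibrate a scalar Wasserstein radius, and replace each two-sided line constraint by a Conditional Value at Risk (CVaR) approximation. They leave multi-dimensional uncertain outputs for future work. This raises a basic question: does log-concavity make the line constraints themselves tractable, including those with vector-valued flows?

The classical convexity theorems do not answer it. Prékopa's theory (Prékopa 1995) needs joint quasi-convexity in the decision and the uncertainty, which the products destroy. One-sided linear constraints are convex for Gaussian laws (Kataoka 1963) and symmetric log-concave laws (Lagoa et al. 2005), but wind resources are skewed. The closest work is by Lubin et al. (2016). They prove convexity of two-sided Gaussian constraints, and conjecture it for the Gaussian apparent power constraint at small risk. Shen and Jiang (2022) treat two-sided constraints over Wasserstein balls around a Gaussian, and Zhang and Lisser (2025) treat particular skewed families.

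General safe approximations (Nemirovski and Shapiro 2006) can reject plans whose risk is far below the target. Rare-event analyses (Blanchet et al. 2024, Deo and Murthy 2025) describe optimal costs for a fixed distribution with regular tails. We know of no result that makes the loss in risk vanish uniformly over log-concave laws, for either two-sided or quadratic constraints.

Our contributions are as follows.

1. For convex quadratic constraints and small $\epsilon$, taking the convex hull of the feasible set inflates the risk by a factor $1+O(\eta(\epsilon))$, uniformly over all log-concave laws and all dimensions.
2. For two-sided linear constraints the factor is $1+O(\epsilon)$, with explicit constants.
3. Both results come from valid inequalities that average a band of scenarios. For continuous decisions, under a ball condition, these give a constraint generation method whose sample size does not depend on the number of wind farms.
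4. The first rate is optimal up to $\sqrt{\log\log(1/\epsilon)}$, and the second up to a constant. Both lower bounds also give NP-hardness.

The main step is a pairing argument. A change of plan moves some scenarios out of the violation region and others into it. We measure each group along rays issued from points near the other group. The polar form of a quadratic is symmetric, so the two resulting distortions nearly cancel.

### 1.1. Organization

Section 2 describes the model and Section 3 states the convexity results. Section 4 presents the algorithm, Section 5 gives the lower bounds, and Section 6 concludes. Proofs are in the appendices.

### 1.2. Notation

We write $|\cdot|$ for the Euclidean norm and $t_\pm=\max\{\pm t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A *quadratic* is a polynomial of degree at most two. We set

$$\eta(\epsilon)=\sqrt{\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}}.$$

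## 2. Line-Flow Chance Constraint Model

### 2.1. Problem Description

Let $\xi\in\mathbb R^W$ be the wind resources. Let $x$ collect the planning and dispatch decisions, which range over a convex set $\mathcal X\subseteq\mathbb R^n$. For a constraint function $g$, define

$$\Phi(x)=\mathbb P\{g(x,\xi)>0\},\qquad \mathcal F(\epsilon)=\{x\in\mathcal X:\Phi(x)\le\epsilon\}.$$

**Assumption 1.** The vector $\xi$ has a log-concave density.

**Assumption 2.** The function $g(\cdot,\xi)$ is convex on an open convex set containing $\mathcal X$. For each $x\in\mathcal X$, the function $g(x,\cdot)$ is a nonconstant convex quadratic.

### 2.2. Active and Apparent Power Limits

Let $S(x,\xi)\in\mathbb R^k$ be affine in each argument separately and nonconstant in $\xi$. Let $r(x)>0$ be affine. The constraint

$$\mathbb P\{|S(x,\xi)|\le r(x)\}\ge1-\epsilon \tag{1}$$

satisfies Assumption 2 with $g=|S|^2/r-r$. The case $k=1$ is the two-sided constraint of Chen et al. (2025), imposed under the true law. The case $k=2$ is the apparent power limit of Lubin et al. (2016).

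**Remark 1.** CVaR can be very conservative even for $k=1$. Let $E$ be standard exponential, $\epsilon<1/e$, and $e^{-K}=\epsilon^2$. The constraint $0\le E\le K$ has risk $\epsilon^2$. Its CVaR approximation at level $\epsilon$ requires some $t\ge0$ with

$$\mathbb E(\max\{-E,E-K\}+t)_+\le\epsilon t.$$

The left side is at least $t^2/3+\epsilon^2$ for $t\le1$, and at least $t/e$ for $t\ge1$. Hence no such $t$ exists.

## 3. Near Convexity of the Feasible Set

### 3.1. Convex Quadratic Constraints

Rank the scenarios by one constraint function and keep a band of them near its upper $\gamma$-quantile. The next theorem says that every constraint with slightly smaller risk holds on average over this band.

**Theorem 1.** *There are absolute constants $C_0,\gamma_0>0$ with the following property. Suppose Assumption 1 holds, $0<\gamma\le\gamma_0$, and $g,h$ are convex quadratics on $\mathbb R^W$. Let $s<s'$ satisfy*

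$$\gamma\le\mathbb P\{g(\xi)>s'\}\le\mathbb P\{g(\xi)>s\}\le2\gamma .$$

*If $\mathbb P\{h(\xi)>0\}\le\psi_1(\gamma):=(1-C_0\eta(\gamma))\gamma$, then*

$$\mathbb E\big[h(\xi)\,\mathbf 1\{s<g(\xi)\le s'\}\big]\le0 .$$

For a fixed band and $h=g(y,\cdot)$, the conclusion is a convex inequality in $y$. This gives the main result.

**Corollary 1.** *Under Assumptions 1 and 2, for all $\epsilon$ below an absolute constant,*

$$\mathcal F(\epsilon)\subseteq\operatorname{conv}\mathcal F(\epsilon)\subseteq\mathcal F\big((1+3C_0\eta(\epsilon))\epsilon\big).$$

The inclusions are preserved under intersections. They therefore hold for any number of separate chance constraints, and for the distributionally robust constraint over any fixed family of log-concave densities.

**Remark 2.** Convexity in $\xi$ alone is not enough. Take independent standard exponentials $E_1,E_2$, $e^{-K}=\epsilon$, and

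$$g(\theta,\xi)=\max\{\theta(E_1-K),(1-\theta)(E_2-K)\}.$$

The risk is $\epsilon$ at $\theta=0$ and $\theta=1$, but $2\epsilon-\epsilon^2$ in between.

### 3.2. Two-sided Linear Constraints

For scalar flows, a linear version of the band inequality is much more accurate. Define

$$\psi_2(\gamma)=\frac{\gamma(1-\gamma)}{1+5\gamma}\ \ge\ \gamma-6\gamma^2 .$$

This function is increasing on $(0,1/4]$.

**Theorem 2.** *Suppose Assumption 1 holds. Let $S,S'$ be nonconstant scalar affine functions of $\xi$, let $r'>0$, and let $0<s<s'$ satisfy*

$$0<\gamma\le\mathbb P\{|S|>s'\}\le\mathbb P\{|S|>s\}\le1/4 .$$

*If $\mathbb P\{|S'|>r'\}\le\psi_2(\gamma)$, then*

$$\mathbb E\big[(S'\operatorname{sgn}S-r')\,\mathbf 1\{s<|S|\le s'\}\big]\le0 .$$

**Corollary 2.** *Under Assumption 1, constraint (1) with $k=1$ satisfies $\operatorname{conv}\mathcal F(\psi_2(\gamma))\subseteq\mathcal F(\gamma)$ for every $0<\gamma<1/4$.*

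For example, every convex combination of plans with risk at most $0.94\%$ has risk at most $1\%$.

## 4. A Sample-Based Constraint Generation Framework

Consider $m$ separate chance constraints $g_1,\dots,g_m$. A convex cost budget can be included in $\mathcal X$. Algorithm 1 is the ellipsoid method (Grötschel et al. 1988) with empirical band averages as cuts. Such averages are familiar as estimates of quantile gradients (Hong 2009). Theorems 1 and 2 make them globally valid.

**Algorithm 1.** The inputs are $\gamma,\delta,N$ and a ball of radius $R$ containing $\mathcal X$, which is the initial ellipsoid.

1. Let $x$ be the center of the current ellipsoid. If $x\notin\mathcal X$, cut with a separating hyperplane and repeat.
2. Draw $N$ scenarios. For each $l$, let $s_l$ and $s_l'$ be the empirical quantiles of $g_l(x,\xi)$ at levels $1-\gamma-3\delta$ and $1-\gamma-\delta$. If every $s_l\le0$, return $x$.
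3. Choose $l$ with $s_l>0$, draw $N$ new scenarios, and form
$$\hat h(y)=\frac1N\sum_{i=1}^N g_l(y,\xi_i)\,\mathbf 1\{s_l<g_l(x,\xi_i)\le s_l'\}.$$
Cut with a subgradient of $\hat h$ at $x$ and return to Step 1.

The *two-sided version* uses $g_l=|S_l|-r_l$. It replaces the factor $g_l(y,\xi_i)$ in $\hat h$ by $S_l(y,\xi_i)\operatorname{sgn}S_l(x,\xi_i)-r_l(y)$.

**Theorem 3.** *Suppose Assumption 1 holds. Assume access to independent samples, a separation oracle for $\mathcal X$, and values and subgradients of the $g_l$. Consider either of the following settings.*

*(i) Each $g_l$ satisfies Assumption 2, and $\epsilon$ is below an absolute constant. Some ball of radius $\rho$ in $\mathcal X$ satisfies all constraints at risk $\epsilon$. Take $\gamma=(1+3C_0\eta(\epsilon))\epsilon$ and $\delta=\epsilon^2$.*

*(ii) Each constraint has the form (1) with $k=1$, and the two-sided version is used with $\gamma+4\delta\le1/4$. Some ball of radius $\rho$ in $\mathcal X$ satisfies all constraints at risk $\psi_2(\gamma)$ when the limits $r_l$ are multiplied by $1-\delta$.*

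*Let $T=Cn^2\log(2nR/\rho)$ and $N\ge CT(n+m)/(\beta\delta^6)$. With probability at least $1-\beta$, Algorithm 1 stops within $T$ iterations. It returns a point of $\mathcal X$ whose risk is at most $\gamma+4\delta$ for every constraint.*

The band inequalities remain valid when some decisions are integer. The iteration bound applies only to continuous decisions.

## 5. Tightness of the Guarantees

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently small $\epsilon$. Set $\Delta_1=c\epsilon$ and $\Delta_2=c/\sqrt{\log(1/\epsilon)}$. For each $k\in\{1,2\}$ there are a log-concave density on $\mathbb R^2$ and a constraint of the form (1), with a scalar decision $\theta\in[-1,1]$, such that*

$$\Phi(\theta)<\epsilon\quad\text{if }|\theta|\ge0.9,\qquad \Phi(\theta)>(1+\Delta_k)\epsilon\quad\text{if }|\theta|\le1/3 .$$

*Fix $\epsilon$ and this distribution. Given a rational polytope in $[-1,1]^n$ and this constraint on each coordinate, it is NP-hard to distinguish between the following cases:*

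- *the polytope contains a ball of radius $0.01$ that is feasible at risk $\epsilon$;*
- *it contains no point that is feasible at risk $(1+\Delta_k)\epsilon$.*

Thus the worst-case relative loss for active power limits has order $\epsilon$. Adding a second component to the flow raises it to $1/\sqrt{\log(1/\epsilon)}$, up to the factor $\sqrt{\log\log(1/\epsilon)}$. In particular, the exact convexity conjectured for Gaussian laws fails over the log-concave class at every small risk level.

## 6. Conclusion

At small risk, log-concavity alone makes convex quadratic chance constraints nearly convex, uniformly over distributions and dimensions. Scenario bands provide the separating inequalities. The constants in Theorem 1 are far too large for practical risk levels, while those in Theorem 2 are explicit and moderate. We have not removed the $\sqrt{\log\log(1/\epsilon)}$ gap between the bounds, and we do not settle the exact Gaussian conjecture of Lubin et al. (2016).

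## Appendix A. Proofs in Section 3.1

We first reduce the dimension. The following lemma is a form of the localization method of Lovász and Simonovits (1993) and Fradelizi and Guédon (2006).

**Lemma 1.** *Let $\mu$ be a log-concave probability measure and let $\varphi_1,\dots,\varphi_4$ be continuous functions of polynomial growth. Some log-concave probability measure with the same four integrals is supported on an affine subspace of dimension at most four.*

*Proof.* Among log-concave probability measures with these integrals, minimize

$$F(\nu)=2\int|z|^2\,d\nu-\Big|\int z\,d\nu\Big|^2 .$$

A minimizing sequence has bounded second moments. By log-concavity, it has bounded moments of every order. Log-concavity is preserved under weak limits, so a minimizer $\nu$ exists.

Suppose its support spans a space of dimension $d\ge5$, and let $\bar z$ be its mean. On the unit sphere of that space, the map

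$$v\longmapsto\Big(\int_{v^\top(z-\bar z)>0}\big(\varphi_i-\textstyle\int\varphi_i\,d\nu\big)\,d\nu\Big)_{i\le4}$$

is continuous and odd. By the Borsuk–Ulam theorem it has a zero. Conditioning on the two corresponding halfspaces gives two admissible measures with different means. Since $F$ is strictly concave along their mixtures, one of them has a smaller value than $\nu$, a contradiction. ∎

**Proposition 1.** *Let $\mu$ have a log-concave probability density $f$ on $\mathbb R^d$, $1\le d\le4$, and let $a,b$ be concave quadratics. Put $\Sigma=\{a=0\}$ and $d\sigma=f\,d\mathcal H^{d-1}/|\nabla a|$ on $\Sigma$, where $\mathcal H^{d-1}$ is surface measure. Suppose that $\gamma$ is below an absolute constant and that*

$$\gamma\le\mu(a<0)\le2\gamma,\qquad\mu(b<0)\le\gamma,\qquad\int_\Sigma b\,d\sigma<0 .$$

*Then $\mu(b<0)\ge(1-C\eta(\gamma))\gamma$.*

*Proof.* Set

$$L=\log(1/\gamma),\qquad t=\frac{1200\log L}{L},\qquad \ell=\gamma L^{-11},\qquad \ell'=\gamma L^{25}.$$

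Throughout, $L$ is larger than a suitable absolute constant. In particular, $t\le1/16$. Let $\mathcal G=\{a<0\le b\}$ and $\mathcal L=\{b<0\le a\}$. Then

$$\mu(b<0)=\mu(a<0)-\mu(\mathcal G)+\mu(\mathcal L),\qquad \mu(\mathcal L)\le\gamma .$$

It therefore suffices to prove

$$\mu(\mathcal G)\le(1+C\sqrt t)\,\mu(\mathcal L)+C\gamma/L. \tag{2}$$

**Step 1: Normalization.** The statement is affine invariant, so assume that $\mu$ has mean zero and identity covariance. For $d\le4$ there is an absolute $r_0>0$ such that

$$f(z)\ge c\quad\text{for }|z|\le2r_0,\qquad f(z)\le Ce^{-c|z|}\quad\text{for all }z \tag{3}$$

(Lovász and Vempala 2007, Theorem 5.14; Kim and Samworth 2016).

If $a(z)<0$ for some $|z|\le r_0$, then $a<0$ on a halfspace through $z$. By (3), that halfspace has mass at least $c>2\gamma$, which is impossible. Thus $a\ge0$ on this ball, and likewise $b\ge0$. Neither polynomial is identically zero, so concavity gives $a(0),b(0)>0$. Rescale them so that

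$$a(z)=1+\alpha^\top z-|Uz|^2,\qquad b(z)=1+\alpha'^\top z-|Vz|^2 .$$

Both lie in $[0,2]$ on the ball of radius $r_0$, so all coefficients are bounded by $C$.

Define the polar forms

$$A(o,z)=a(o)+a(z)+|U(z-o)|^2,\qquad B(o,z)=b(o)+b(z)+|V(z-o)|^2 .$$

They are symmetric and affine in each argument. Direct expansion gives

$$b(z+r(z-o))=b(z)-r\big(B(o,z)-2b(z)\big)-r^2|V(z-o)|^2, \tag{4}$$

$$b((1-s)z)=(1-s)b(z)+s+s(1-s)|Vz|^2 . \tag{5}$$

The same identities hold for $a,A,U$. In particular, $(z-o)^\top\nabla a(z)=-A(o,z)$ for $z\in\Sigma$.

**Step 2: Dense points are almost feasible.** We claim that

$$f(z)\ge\ell'\quad\Longrightarrow\quad a(z),\,b(z)\ge-CL^{-4}. \tag{6}$$

Such a point has $|z|\le CL$ by (3). Let $s=L^{-6}$ and consider the ball with center $(1-s)z$ and radius $sr_0$. By log-concavity, $f\ge\ell'$ on this ball. Its mass is at least $c\ell's^4>2\gamma$, so it contains a point with $a\ge0$ and a point with $b\ge0$. These points are within $CL^{-5}$ of $z$, and both gradients are at most $CL$ in this region. This proves (6).

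**Step 3: The relevant boundary and the centers.** Let $\Sigma_*=\{z\in\Sigma:f(z)\ge\ell\}$. Its points satisfy $|z|\le CL$.

On $\Sigma$ we have $|\nabla a(z)|\ge A(0,z)/|z|\ge1/|z|$. Since $\Sigma$ bounds a convex set, its area within distance $R\ge1$ of the origin is at most $CR^3$. Use $f<\ell$ inside radius $CL$ and (3) outside it. This gives

$$\int_{\Sigma\setminus\Sigma_*}(L^2+|z|^2)\,d\sigma\le C\gamma L^{-5}. \tag{7}$$

For $z\in\Sigma_*$ and $0\le s\le1$, log-concavity gives

$$f((1-s)z)\ge\ell^{1-s}f(0)^s\ge\ell\gamma^{-s}.$$

At $s=t/32$ the right side exceeds $\ell'$. Hence (5) and (6) imply

$$b(z)\ge-\tfrac{t}{16}\,(1+|Vz|^2)\qquad(z\in\Sigma_*). \tag{8}$$

For $w\in\Sigma_*$, put $o_w=(1-t)w$. Call these points and the origin *centers*. By the preceding density bound, (5) and (8), every center $o$ satisfies

$$a(o)\ge t,\qquad b(o)>0,\qquad f(o)\ge e^{11}\ell',\qquad |o|\le CL. \tag{9}$$

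**Step 4: Approximate symmetry.** For $z,w\in\Sigma_*$,

$$B(o_w,z)=b(z)+(1-t)b(w)+(1-t)|V(z-w)|^2+t(1+|Vz|^2).$$

Put $Q=|V(z-w)|^2+t(1+|Vz|^2)$. Inequality (8) gives $b(z)\ge-Q/16$. Combined with $|Vw|^2\le2|Vz|^2+2|V(z-w)|^2$, it also gives $b(w)\ge-Q/8$. Therefore

$$B(o_w,z)\ge\tfrac12\big(Q+b(z)_++b(w)_+\big)\ge t/2. \tag{10}$$

On the other hand,

$$B(o_w,z)-B(o_z,w)=t\big(b(z)-b(w)+|Vz|^2-|Vw|^2\big),$$

and

$$t\,\big||Vz|^2-|Vw|^2\big|\le2t|Vz|\,|V(z-w)|+t|V(z-w)|^2\le(\sqrt t+t)Q .$$

Thus $|B(o_w,z)-B(o_z,w)|\le6\sqrt t\,B(o_w,z)$. The same calculation applies to $A$, since $a(z)=a(w)=0$. The positive kernel $K(w,z)=A(o_w,z)/B(o_w,z)$ consequently satisfies

$$K(w,z)\le(1+C\sqrt t)\,K(z,w). \tag{11}$$

**Step 5: Integration along rays.** Fix a center $o$. The map $(z,r)\mapsto z+r(z-o)$ is injective on $\Sigma\times(-1,\infty)$. It sends $r>0$ onto $\{a<0\}$ and $r\le0$ into $\{a\ge0\}$. Its volume element is

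$$(1+r)^{d-1}A(o,z)\,dr\,\frac{d\mathcal H^{d-1}(z)}{|\nabla a(z)|}.$$

Call $z\in\Sigma$ *soft* if $f(z)\le e\ell'$, and *hard* otherwise. Write $\chi=|b(z)|/B(o,z)$ whenever the denominator is positive.

*Upper bound on $\mu(\mathcal G)$.* We first show that, for $z\in\Sigma$ and $r\ge0$,

$$(1+r)^3f(z+r(z-o))\le(1+C/L)\,f(z)\,e^{-4r}. \tag{12}$$

Log-concavity gives $f(z+r(z-o))\le f(z)(f(z)/f(o))^r$. For soft $z$ the ratio $f(z)/f(o)$ is at most $e^{-10}$, which proves (12).

For hard $z$ the ratio is at most $e^{2L}$, which proves (12) for $r\le r_1:=L^{-2}$. By (4) and (9),

$$a(z+r_1(z-o))\le-r_1A(o,z)\le-tL^{-2}.$$

So (6) shows that the density at this point is below $\ell'<f(z)/e$. Log-concavity now gives $f(z+r(z-o))\le f(z)e^{-r/r_1}$ for $r\ge r_1$. This completes the proof of (12).

Since $b(o)>0$, the outward ray from $z$ meets $\mathcal G$ only if $b(z)>0$. In that case $0<\chi<1$. If $\chi\ge1/4$, then $\int_0^\infty e^{-4r}dr\le\chi$. Otherwise, (4) shows that the ray leaves $\mathcal G$ by $\bar r=\chi/(1-2\chi)$, and

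$$\int_0^{\bar r}e^{-4r}dr\le\frac{\bar r}{1+2\bar r}=\chi .$$

Define the measures $\nu_\pm=b_\pm\,\sigma|_{\Sigma_*}$. Outside $\Sigma_*$, use $\chi<1$, the bound $A(o,z)\le C(L^2+|z|^2)$, and (7). We obtain

$$\mu(\mathcal G)\le(1+C/L)\int\frac{A(o,z)}{B(o,z)}\,d\nu_+(z)+C\gamma L^{-5}. \tag{13}$$

*Lower bound on $\mu(\mathcal L)$.* Take $o=o_w$, and let $z\in\Sigma_*$ have $b(z)<0$. By (8) and (10), $\chi\le1/8$. By (4), the point $z-r(z-o)$ lies in $\mathcal L$ for $0\le r<\underline r:=\chi/(1+2\chi)$. Its density is at least $f(z)(f(o)/f(z))^r$.

For soft $z$, use $(1-r)^3e^{10r}\ge(1-2r)^{-2}$ on $[0,1/10]$ to get

$$\int_0^{\underline r}(1-r)^3f(z-r(z-o))\,dr\ge f(z)\int_0^{\underline r}\frac{dr}{(1-2r)^2}=f(z)\chi .$$

For hard $z$, (6) and (10) give $\chi\le L^{-2}$, while $f(o)/f(z)\ge e^{-2L}$. The same integral is then at least $(1-C/L)f(z)\chi$. Hence

$$\mu(\mathcal L)\ge(1-C/L)\int K(w,z)\,d\nu_-(z). \tag{14}$$

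**Step 6: Pairing.** Let $J_\pm$ be the total masses of $\nu_\pm$. The hypothesis $\int b\,d\sigma<0$ and (7) give

$$J_+\le J_-+C\gamma L^{-5}.$$

Suppose first that $J_+\le\gamma L^{-4}$. Apply (13) with $o=0$. On the support of $\nu_+$ we have $B(0,z)\ge1$ and $A(0,z)\le CL^2$. Thus $\mu(\mathcal G)\le C\gamma L^{-2}$, and (2) holds.

Otherwise $J_->0$ and $J_+/J_-\le1+C/L$. Average (13), with $o=o_w$, over $w\sim\nu_-/J_-$. Average (14) over $w\sim\nu_+/J_+$. By (11), the two resulting double integrals compare as follows:

$$\iint K(w,z)\,d\nu_+(z)\,d\nu_-(w)\le(1+C\sqrt t)\iint K(z,w)\,d\nu_-(w)\,d\nu_+(z).$$

Therefore

$$\mu(\mathcal G)\le(1+C\sqrt t)\frac{J_+}{J_-}\,\mu(\mathcal L)+C\gamma L^{-5},$$

which proves (2). ∎

**Proof of Theorem 1.** Suppose that the expectation is positive. The polynomial $g$ is nonconstant, so $g(\xi)$ has no atoms. We can therefore choose $\lambda>0$ and a continuous $\omega\ge0$, supported in some $[s_1,s_1']\subset(s,s')$, such that $\varphi_1=\omega(g)(h-\lambda)$ has positive expectation. Choose continuous functions satisfying

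$$\mathbf 1_{g>s'}\le\varphi_2\le\mathbf 1_{g>s_1'},\qquad \mathbf 1_{g>s_1}\le\varphi_3\le\mathbf 1_{g>s},\qquad \mathbf 1_{h>\lambda}\le\varphi_4\le\mathbf 1_{h>0}.$$

Lemma 1 gives a log-concave $\nu$, of dimension at most four, with

$$\int\varphi_1\,d\nu>0,\qquad \nu(h>\lambda)\le\psi_1(\gamma),\qquad \gamma\le\nu(g>v)\le2\gamma\quad\text{for all }v\in[s_1,s_1'].$$

In particular, $\nu$ is not a point mass. It has a log-concave density on its affine support, and $g$ is nonconstant there.

By the coarea formula, there is a level $v\in[s_1,s_1']$ at which $a=v-g$ and $b=\lambda-h$ satisfy $\int_\Sigma b\,d\sigma<0$. Proposition 1 gives $\nu(h>\lambda)\ge(1-C\eta(\gamma))\gamma$. This is a contradiction if $C_0>C$. ∎

**Proof of Corollary 1.** Put $\gamma=(1+3C_0\eta(\epsilon))\epsilon$. For small $\epsilon$ we have $\psi_1(\gamma)\ge\epsilon+\epsilon^2$.

Let $x=\sum_i\lambda_iy_i$ be a convex combination of points of $\mathcal F(\epsilon)$, and suppose that $\Phi(x)>\gamma$. Since $g(x,\xi)$ has no atoms, there are $0\le s<s'$ at which its tail probabilities equal $\min\{\Phi(x),2\gamma\}$ and $\gamma$. Let $\mathcal B$ be the corresponding band. Convexity and Theorem 1 give

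$$0<\mathbb E[g(x,\xi)\mathbf 1_{\mathcal B}]\le\sum_i\lambda_i\,\mathbb E[g(y_i,\xi)\mathbf 1_{\mathcal B}]\le0,$$

a contradiction. ∎

## Appendix B. Proofs in Section 3.2

We use a Busemann-type concavity property. Such properties go back to Ball (1988), and to the study of symmetric floating bodies by Meyer and Reisner (1991).

**Lemma 2.** *Let $f$ be an integrable log-concave function on $\mathbb R^2$ and let $I$ be an interval. Put*

$$G(\theta)=\int_{z>0}\mathbf 1\{s+\theta z\in I\}\,f(s,z)\,ds\,dz .$$

*Then $1/G$ is convex, with the convention $1/0=\infty$.*

*Proof.* In the coordinates $(p,w)=(s/z,1/z)$, the density becomes $\tilde f=w^{-3}f(p/w,1/w)$. The function $\tilde f^{-1/3}$ is the perspective of the convex function $f^{-1/3}$, so it is convex.

By Borell (1975), a planar measure with such a density is $(-1)$-concave. This means that the reciprocal of its mass is convex along Minkowski combinations. The sets $\{w>0,\ p+\theta\in wI\}$ are translates of one convex set by vectors linear in $\theta$, and the claim follows. ∎

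For a function $f(s,z)$, define the four fluxes

$$a=\int_0^\infty zf(1,z)\,dz,\qquad b=\int_{-\infty}^0|z|f(1,z)\,dz,$$

$$c=\int_0^\infty zf(-1,z)\,dz,\qquad d=\int_{-\infty}^0|z|f(-1,z)\,dz .$$

In this appendix $c$ denotes this flux. Write $\mathcal S=\{|s|\le1\}$ and $p\,\square\,q=pq/(p+q)$. For fixed $q>0$, the map $p\mapsto p\,\square\,q$ is increasing, subadditive and $1$-Lipschitz.

**Lemma 3.** *Let $\mu$ have a continuous integrable log-concave density, possibly multiplied by the indicator of a halfplane $\{z\le\alpha+\alpha's\}$ or $\{z\ge\alpha+\alpha's\}$. Suppose that $a+d\ge b+c$ and $\mu(\mathcal S)\ge2q>0$. Suppose also that one of the following holds:*

*(i) $a\ge b$ and $d\ge c$;*

*(ii) $c>d$ and $\mu(\mathcal S\cap\{z>0\})\ge q$;*

*(iii) $b>a$ and $\mu(\mathcal S\cap\{z<0\})\ge q$.*

*Then $\mu(|s+z|>1)\ge\mu(|s|>1)\,\square\,(q/2)$.*

*Proof.* The reflection $(s,z)\mapsto(-s,-z)$ reduces (iii) to (ii). Choose lines $z=\sigma_+(1-s)$ and $z=\sigma_-(1+s)$, each of which splits $\mathcal S$ into two parts of mass at least $q$. In case (ii), continuity allows us to take $\sigma_\pm\ge0$.

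If $\sigma_+\ge1$ or $\sigma_-\le-1$, one of these parts lies in $\{|s+z|>1\}$, and we are done. Otherwise put $\theta_+=1/(1-\sigma_+)$ and $\theta_-=1/(1+\sigma_-)$. In both cases (i) and (ii),

$$\theta_+a+\theta_-d\ge\theta_+b+\theta_-c. \tag{15}$$

Let $\tilde z=z-\sigma_+(1-s)$. The inequality $s+z\le1$ is equivalent to $s+\theta_+\tilde z\le1$. Apply Lemma 2 with $I=(-\infty,1]$ separately to the sides $\tilde z>0$ and $\tilde z<0$. The two functions $G$ have values at least $q$ at zero, and derivatives $-a$ and $b$ there.

Put $\phi(p)=p\,\square\,q$. The tangent inequalities for $1/G$ show two things:

- The mass that enters the upper violation region is at least $\phi(\theta_+a)$.
- The mass $D_+\le\mu(s>1)$ that leaves it satisfies $\phi(D_+)\le\theta_+b$.

Likewise, at least $\phi(\theta_-d)$ enters the lower violation region. The mass $D_-\le\mu(s<-1)$ that leaves it satisfies $\phi(D_-)\le\theta_-c$.

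Let $D=D_++D_-$. By (15) and subadditivity, the total entering mass is at least $\phi(\phi(D))=D\,\square\,(q/2)$. Hence

$$\mu(|s+z|>1)\ge\mu(|s|>1)-D+D\,\square\,(q/2)\ge\mu(|s|>1)\,\square\,(q/2). \qquad ∎$$

**Proposition 2.** *Let $\mu$ have a positive continuous log-concave probability density on $\mathbb R^2$, and let $\gamma=\mu(|s|>1)$. If $a+d\ge b+c$, then $\mu(|s+z|>1)\ge\psi_2(\gamma)$.*

*Proof.* Put $q=(1-\gamma)/3$, so that $\psi_2(\gamma)=\gamma\,\square\,(q/2)$. By Lemma 3 and reflection, it remains to treat the case

$$c>d,\qquad \mu(\mathcal S\cap\{z<0\})>2q .$$

We construct a halfplane $\Pi\supseteq\mathcal S\cap\{z<0\}$ with two properties:

- On $\Pi^c$, the mass of $\{|s+z|>1\}$ is at least the mass of $\{|s|>1\}$.
- The fluxes $a',b,c',d$ of $\mu|_\Pi$ satisfy $a'+d\ge b+c'$ and $c'\le d$.

Lemma 3, in case (i) or (iii), then applies to $\mu|_\Pi$. Subadditivity of $p\mapsto p\,\square\,(q/2)$ finishes the proof.

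*Case $a\ge c$.* Choose $r\ge0$ with $\int_r^\infty zf(1,z)\,dz=c$, and let $\Pi=\{z\le r(1+s)/2\}$. Then $a'=a-c$ and $c'=0$.

On $\Pi^c\cap\{z>0\}$, Lemma 2 with $I=[-1,1]$ has $G'(0)=0$, so $G(1)\le G(0)$. On $\Pi^c\cap\{z\le0\}$, both $s$ and $s+z$ are below $-1$. This gives the first property.

*Case $a<c$.* Choose $r_*>0$ with $\int_{r_*}^\infty zf(-1,z)\,dz=a$. Put $r=\min\{r_*,2\}$ and $\Pi=\{z\le r(1-s)/2\}$. Then $a'=0$ and $c'\le c-a\le d-b$.

If $r=2$, then $\Pi^c=\{s+z>1\}$ and the first property is immediate. If $r<2$, Lemma 2 again gives $G(1)\le G(0)$ on $\Pi^c\cap\{z>0\}$. On the rest of $\Pi^c$, both $s$ and $s+z$ exceed $1$. ∎

**Proof of Theorem 2.** Rescale so that $r'=1$, and suppose that the expectation is positive. Trim a small positive probability from both ends of the band. The expectation stays positive, and all remaining levels have tail probabilities in a compact subinterval of $(\gamma,1/4)$.

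Add independent small Gaussian variables to $S$ and $S'$. Both were atomless, so the relevant probabilities and the expectation change arbitrarily little. Their joint density is now positive, continuous and log-concave. Since $\psi_2$ is strictly increasing, some level $v$ in the band satisfies

$$\mathbb E\big[S'\operatorname{sgn}S-1\,\big|\,|S|=v\big]>0,\qquad \mathbb P\{|S'|>1\}<\psi_2\big(\mathbb P\{|S|>v\}\big).$$

For the law of $(S/v,\ S'-S/v)$, the first inequality says that $a+d>b+c$. The second contradicts Proposition 2. ∎

**Proof of Corollary 2.** Let $x$ be a convex combination of points of $\mathcal F(\psi_2(\gamma))$, and suppose that $\Phi(x)>\gamma$. Choose a band of positive probability as in Theorem 2, with $S=S(x,\xi)$ and $s\ge r(x)$. The band average of $S(y,\xi)\operatorname{sgn}S(x,\xi)-r(y)$ is affine in $y$. It is nonpositive on $\mathcal F(\psi_2(\gamma))$ and positive at $x$, a contradiction. ∎

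## Appendix C. Proof in Section 4

**Proof of Theorem 3.** Fix a regular simplex inscribed in the given feasible ball. It contains a ball of radius $\rho/n$. We show that its $n+1$ vertices survive every cut with high probability. All estimates are conditional on earlier iterations.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the two tail probabilities in Step 2 are within $\delta/2$ of $\gamma+3\delta$ and $\gamma+\delta$. For each constraint this fails with probability at most $2e^{-N\delta^2/8}$. When it holds, any returned point has risk at most $\gamma+4\delta$. Moreover, the band $\mathcal B$ in Step 3 has probability at least $\delta$ and satisfies the hypotheses of the relevant theorem.

Fix a vertex $y$.

*Setting (i).* Put $h=g_l(y,\xi)$ and $\sigma^2=\mathbb Eh^2>0$. For a quadratic under a log-concave law, Carbery and Wright (2001, Theorem 8) give

$$\mathbb P\{|h|\le\lambda\sigma\}\le C\sqrt\lambda .$$

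Take $\lambda=c\delta^2$. Then $\mathbb P\{h+\lambda\sigma>0\}\le\epsilon+\delta\le\psi_1(\gamma)$. Theorem 1, applied to $h+\lambda\sigma$, gives $\mathbb E[h\mathbf 1_{\mathcal B}]\le-c\delta^3\sigma$.

*Setting (ii).* Put $h=S_l(y,\xi)\operatorname{sgn}S_l(x,\xi)-r_l(y)$. Theorem 2 with $r'=(1-\delta)r_l(y)$ gives $\mathbb E[h\mathbf 1_{\mathcal B}]\le-\delta^2r_l(y)$. The log-concave variable $S_l(y,\xi)$ lies in $[-r_l(y),r_l(y)]$ with probability at least $3/4$. Hence $\mathbb Eh^2\le Cr_l(y)^2$.

In either setting, Chebyshev's inequality gives

$$\mathbb P\{\hat h(y)\ge0\}\le\frac{C}{N\delta^6}.$$

Take a union bound over the vertices, the constraints and the first $T$ iterations. With probability at least $1-\beta$, none of these failures occurs.

On that event, $\hat h<0$ at every vertex. In particular, the sampled band is nonempty, so $\hat h(x)>0$. The subgradient at $x$ is therefore nonzero, and its cut retains the whole simplex. Each ellipsoid update multiplies the volume by at most $e^{-1/(2n+2)}$. Since the simplex is retained, the algorithm must stop within $T$ iterations. ∎

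## Appendix D. Proof in Section 5

**Proof of Theorem 4.** In both constructions we obtain, uniformly for $|\theta|\le1$,

$$\Phi(\theta)=\Phi(0)\big(1-\kappa\tau\theta^2+O(\tau^2)\big), \tag{16}$$

where $\kappa>0$ is absolute and $\tau$ is a small parameter.

*The case $k=2$.* Let $M=\tau^{-2}$. Give $(p,y)$ the density proportional to $e^{-y}$ on the convex set

$$\{|p|\le1/2,\ -M\le y\le\tau-p^2\}.$$

With $v=\theta\tau/2$, first consider

$$g=y+2vp+(p+vy)^2 .$$

For small $\tau$, this function is negative at $y=-M$, and it is convex in $y$. Violation therefore occurs exactly above its largest root in $y$, which is

$$y_v=-p^2-2p(1-p^2)v+(4p^2-5p^4)v^2+O(v^3).$$

This root is below $\tau-p^2$. Expanding the exponential gives

$$e^{-y_v}=e^{p^2}\big[1+2p(1-p^2)v-(2p^2-p^4-2p^6)v^2+O(v^3)\big].$$

The linear term is odd in $p$, and $2p^2-p^4-2p^6>0$ for $0<|p|\le1/2$. Let $I=\int_{-1/2}^{1/2}e^{p^2}dp$. Then, for an absolute $\kappa_0>0$,

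$$\Phi(\theta)=\frac{I(1-e^{-\tau})-\kappa_0v^2+O(v^3)}{e^M-Ie^{-\tau}} .$$

This has the form (16), with $\Phi(0)$ of order $\tau e^{-1/\tau^2}$.

*The case $k=1$.* Let $E$ be standard exponential, and let $Y$ be independent and uniform on $[-1,1]$. First consider the violation event $E<\tau(1+\theta Y)$. Its probability is

$$1-e^{-\tau}\,\mathbb Ee^{-\tau\theta Y}=1-e^{-\tau}-\tau^2\theta^2/6+O(\tau^3).$$

This has the form (16), with $\Phi(0)$ of order $\tau$.

*Choice of parameters.* In each case, continuity lets us choose $\tau$ so that $\Phi(0)(1-\kappa\tau/2)=\epsilon$. Then $\tau$ has order $1/\sqrt{\log(1/\epsilon)}$ in the first construction and order $\epsilon$ in the second. Since $1/9<1/2<0.81$, equation (16) gives both strict inequalities of the theorem.

It remains to put the constraints in the form (1). For $k=2$, take $r=1$ and

$$S=\Big(1+\tfrac{\lambda^2}{2}(y+2vp),\ \lambda(p+vy)\Big).$$

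As $\lambda\to0$, the function $(|S|^2-1)/\lambda^2$ converges uniformly to $g$ on the support. For $k=1$, take $S=\tau(1+\theta Y)-E+r$ and let $r\to\infty$. In both cases the risks converge uniformly in $\theta$, so the strict inequalities persist.

*Hardness.* Given a 3-SAT formula, let $\mathcal X$ consist of the points $\theta\in[-1,1]^n$ for which the signed coordinates of the three literals in each clause sum to at least $-1$. Impose the constraint above on each $\theta_i$.

A satisfying assignment gives a point with coordinates $\pm0.95$. The ball of radius $0.01$ around it lies in $\mathcal X$ and is feasible at risk $\epsilon$.

Conversely, a point that is feasible at risk $(1+\Delta_k)\epsilon$ has $|\theta_i|>1/3$ for every $i$. No clause can then have three negative signed coordinates, so the signs of $\theta$ satisfy the formula. ∎
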